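# The worst-case convergence rate of fixed point label attribution

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A bidder in display advertising is rewarded per user but needs a value for each display. The Fixed Point Label Attribution (FiPLA) Algorithm of Bompaire, Désir and Heymann (2020) obtains these values by alternately splitting rewards and retraining a predictor. Its authors prove convergence, without a rate, for finitely many histories and nonnegative lifts. We ask how many retrainings are needed before every display is valued accurately.

**Methodology/results:** After $k$ iterations, the valuation error is $O(\ln k/k)$ on all histories simultaneously, and this is sharp in the worst case. The constant depends only on the maximal length of a history, the smallest exit probability, the smallest nonzero reward and the initialization. The feature space is arbitrary and rewards need not be monotone. The gap in the criterion that FiPLA maximizes has worst-case order $(\ln k/k)^2$, whereas the general theory of such multiplicative updates gives $O(1/k)$. For histories of unbounded length, we bound the error of the averaged iterates with explicit constants.

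**Managerial implications:** With an exact prediction step, accuracy $\varepsilon$ takes order $\varepsilon^{-1}\ln(1/\varepsilon)$ retrainings in the worst case. Rich features, rare histories and nearly useless displays do not raise this order.

**Key words:** Online advertising, attribution, EM algorithm, rate of convergence

## 1. Introduction

Display advertising is bought one impression at a time, while conversions are observed for whole user timelines. Before training a model of the value of an impression, a bidder must therefore divide each user's reward among the displays shown to that user. Bompaire et al. (2020) call this the label attribution problem. Their FiPLA Algorithm divides each reward in proportion to the current valuations, retrains on the resulting labels, and repeats.

Their convergence theorem (Proposition 2 in their paper) states that, with an exact prediction step, this loop converges to the additive valuation, which gives each display its lift. Each pass is a full training run, so the number of passes matters. So does the way the error is measured, since a history that is rare in the logs can become common once the bids change.

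*In this paper, we determine, up to a constant factor, the worst-case number of FiPLA iterations needed to value every display in every history within a given tolerance.*

### 1.1. Connection to the EM algorithm

With finitely many histories, FiPLA is the Richardson–Lucy algorithm, that is, the EM algorithm for Poisson inverse problems, applied to the matrix that sums values along prefixes. General results for this algorithm bound the likelihood gap by $O(1/k)$. Converting that bound through the curvature of the likelihood gives a mean error of order $k^{-1/2}$. The resulting guarantee on a particular history deteriorates as the probability of that history decreases. We use the tree structure of histories to improve on both points.

### 1.2. Motivating example

Table 1 lists four equally likely histories, built from a useful display $\mathsf a$ and an almost useless display $\mathsf b$.

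**Table 1.** A hard instance, where $0<\varepsilon\le1/4$.

| History | Reward | Lift of the last display |
|---|---|---|
| $h_1=[\mathsf a]$ | $1/2$ | $1/2$ |
| $h_2=[\mathsf a,\mathsf b]$ | $1/2$ | $0$ |
| $h_3=[\mathsf a,\mathsf b,\mathsf b]$ | $1/2+2\varepsilon$ | $2\varepsilon$ |
| $h_4=[\mathsf a,\mathsf b,\mathsf a]$ | $1$ | $1/2$ |

FiPLA has to withdraw the credit initially given to the second display. Intuitively, $h_3$ is overvalued while this happens, so its last display is pushed far below its true lift. A multiplicative update is slow to repair such an undershoot. We prove that order $\varepsilon^{-1}\ln(1/\varepsilon)$ iterations are needed here, and that no instance with the same parameters needs more.

### 1.3. Contribution

**A uniform rate.** Our main result, Proposition 2, bounds the error of the last iterate by $C\ln k/k$ on every history, and the gap in the criterion by $C(\ln k/k)^2$. The constant does not depend on the number of display types, on their frequencies or on the smallest lift.

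**A matching lower bound.** Proposition 3 shows that neither bound can be improved, even by removing a logarithm.

**Weaker assumptions.** We allow continuous features and displays with a negative effect. Proposition 4 also allows timelines of unbounded length.

**Agenda.** Section 2 reviews earlier work. Section 3 sets up the iteration and Section 4 states the results. All proofs are in Appendix A.

## 2. Related Work

The model, the iteration and the criterion are those of Bompaire et al. (2020), who establish convergence by a majorize-minorize argument. They note that a related EM algorithm appears in the attribution model of Zhang et al. (2014).

The multiplicative update goes back to Richardson (1972) and Lucy (1974). In finite dimension, its convergence to a maximizer of the likelihood is due to Csiszár and Tusnády (1984) and Vardi et al. (1985). This already covers nonmonotone rewards on a finite set of histories. The closest quantitative result is that of Zhao (2021), who bounds the gap after $k$ steps by the relative entropy between a solution and the starting point, divided by $k+1$. Lin et al. (2021) obtain a bound of the same order and point out that it also follows from a lemma of Iusem (1992). Our Lemma 3 is a conditional form of the entropy inequality behind these results.

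More recent work relates the update to mirror descent (Clerc et al. 2026, Chu and Li 2026) and extends the $O(1/k)$ bound to regularized problems (Modrzyk et al. 2026). EM converges linearly near a nondegenerate solution (Dempster et al. 1977), but this rate is not uniform as lifts approach zero. Chirinos-Rodríguez et al. (2026) prove linear rates for other algorithms on Kullback–Leibler regression, under a restricted strong convexity condition. For the Sinkhorn algorithm with a solution on the boundary, Wang (2026) proves a sharp $O(1/k)$ rate, with constants that depend on the marginals and on the support. We know of no earlier rate for the FiPLA iterates that is uniform over histories and lifts.

We borrow three further ideas. The description of the limit is a discrete form of the representation of Bank and El Karoui (2004), close to dynamic programs for isotonic regression on trees (Agarwal et al. 2009). Cutting a time interval at a last passage, as in Lemmas 1 and 5, is standard for reflected processes (Lindley 1952). Bounding an entropy by an $\ell_1$ error times a logarithmic ratio, as in Lemma 4, is also done in the Sinkhorn literature (see Wang 2026). The main new ingredients are the comparison arguments on the tree in Lemmas 1, 2 and 5.

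## 3. The Fixed Point Iteration

### 3.1. Model and notations

Displays belong to an arbitrary measurable space. Let $\mathcal H$ be a measurable set of nonempty finite sequences of displays, closed under taking nonempty prefixes. We write $g\preccurlyeq h$ if $g$ is a prefix of $h$, and $h^-$ for $h$ without its last display. We call $h$ a child of $h^-$. All functions on $\mathcal H$ are measurable and are set to zero on the empty history.

**Timelines.** The random history $H$ starts with a random display. After a history $g$, the user leaves with probability $p(g)$. Otherwise, the user moves to a child of $g$ drawn from a Markov kernel. Let $\mathbb E_g$ denote expectation for this process started at $g$. For a function $F$, write

$$\mathbb E_gF=\mathbb E_g[F(H)],\qquad \mathsf T_gF=\mathbb E_g\sum_{g\preccurlyeq f\preccurlyeq H}F(f).$$

We omit the subscript when $g$ is the random first display and we average over it. Let $\mathsf NF(g)$ be $1-p(g)$ times the average of $F$ over the children of $g$. The Markov property gives

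$$\mathbb E_gF=p(g)F(g)+\mathsf N[\mathbb E_\cdot F](g),\tag{1}$$

$$\mathbb E_g\Big[F(H)\sum_{g\preccurlyeq f\preccurlyeq H}F'(f)\Big]=\mathsf T_g[F'\,\mathbb E_\cdot F].\tag{2}$$

**Valuation.** Let $R(h)$ be the expected reward of $h$. A valuation $V\ge0$ gives the value $V(h)$ to the last display of $h$, and we put $S(h)=\sum_{g\preccurlyeq h}V(g)$. The criterion of Bompaire et al. (2020) is $\mathcal L(V)=\mathbb E[R\ln S-S]$. Any expression containing a factor $R$ is read as zero where $R=0$.

**Label attribution.** A label attribution is a family $\mu(g,h)\ge0$ with $\sum_{g\preccurlyeq h}\mu(g,h)=R(h)$. Its associated valuation is $g\mapsto\mathbb E_g[\mu(g,H)]$. Given $V_k$, FiPLA forms the labels $\mu_k(g,h)=R(h)V_k(g)/S_k(h)$ and takes $V_{k+1}$ to be their associated valuation. Thus

$$V_{k+1}=V_km_k,\qquad\text{where}\quad m_k(g)=\mathbb E_g\rho_k,\quad\rho_k=R/S_k.\tag{3}$$

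### 3.2. Assumptions

**Assumption 1.** We have $0\le R\le1$ and $p\ge\beta$. The initial valuation $V_0$ is associated with a label attribution and satisfies $V_0\ge\nu R$. Here $\beta,\nu\in(0,1]$.

**Assumption 2.** Histories have length at most $L$, and $R$ takes values in $\{0\}\cup[r,1]$ for some $r\in(0,1]$.

The last touch initialization satisfies Assumption 1 with $\nu=\beta$. Assumption 2 restricts rewards only: lifts can be zero, arbitrarily small or negative.

The convergence proof of Bompaire et al. (2020) concerns a finite prefix-closed support and a positive $V_0$. After rescaling the rewards, every such instance satisfies both assumptions.

Under Assumption 1, $0\le V_k\le1$ and $\mathbb ES_k=\mathbb ER$ for all $k$. Moreover, $V_{k+1}(h)\ge\beta R(h)V_k(h)/|h|$, so $V_k>0$ wherever $R>0$ and the labels are well defined.

## 4. The Rate of Convergence

### 4.1. The limit valuation

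Valuations are nonnegative, so they cannot converge to lifts that are negative. We first identify the limit in general. For $t\in[0,1]$, let $h\mapsto\psi_h(t)$ be the unique bounded solution of

$$\psi_h(t)=p(h)(R(h)-t)+\mathsf N[\min\{\psi_\cdot(t),0\}](h).\tag{4}$$

**Definition 1 (limit valuation).** Let $\tau(h)$ be the zero of $\psi_h$, and set

$$R^*(h)=\max_{g\preccurlyeq h}\tau(g),\qquad V^*(h)=R^*(h)-R^*(h^-).$$

Also set $\rho^*=R/R^*$, $m^*(g)=\mathbb E_g\rho^*$ and $\mu^*(g,h)=\rho^*(h)V^*(g)$.

**Proposition 1.** *Under Assumption 1, $\tau$ is well defined and $\beta R\le\tau\le R$. Moreover:*

1. *$m^*\le1$.*
2. *If $V^*(g)>0$, then $m^*(g)=1$ and $R(g)\ge R^*(g)$.*
3. *If $R(g)=0$, then $V^*(g)=0$ and $m^*(g)\le1-\beta$.*
4. *If $R$ is nondecreasing along prefixes, then $R^*=R$.*

In the last case, $V^*$ is the additive valuation of Bompaire et al. (2020). In general, items 1 and 2 are the usual optimality conditions for the isotonic regression of $R$.

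### 4.2. Convergence of the algorithm

We can now state our main result. Write $\|\cdot\|_\infty$ for the supremum over all histories.

**Proposition 2.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $(L,\beta,r,\nu)$, such that for all $k\ge2$,*

$$\|V_k-V^*\|_\infty+\sup_{g\preccurlyeq h}|\mu_k(g,h)-\mu^*(g,h)|\le C\,\frac{\ln k}{k},$$

$$0\le\mathcal L(V^*)-\mathcal L(V_k)\le C\Big(\frac{\ln k}{k}\Big)^2.$$

Together with item 4 of Proposition 1, this contains the convergence theorem of Bompaire et al. (2020). The first bound holds on every history, so it remains valid when the learned valuation is deployed under any other distribution on $\mathcal H$.

### 4.3. Additional properties

**4.3.1. Tightness.** The example of Section 1.2 has $L=3$, $\beta=1/4$ and $r=1/2$, whatever the value of $\varepsilon$.

**Proposition 3.** *On the instance of Table 1, with any initialization satisfying Assumption 1,*

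$$\|V_k-V^*\|_\infty\le\varepsilon\quad\Longrightarrow\quad k\ge\frac1{4\varepsilon}\ln\frac{\nu^3}{32\varepsilon}.$$

*For every $k$ large enough in terms of $\nu$, the instance with $\varepsilon=\ln k/(8k)$ has $\|V_k-V^*\|_\infty>\varepsilon$ and $\mathcal L(V^*)-\mathcal L(V_k)\ge\varepsilon^2/96$.*

This is a worst-case statement: the hard instance depends on the target accuracy.

**4.3.2. Unbounded timelines.** Assumption 2 can be dropped if we average the iterates. This covers users who leave with a constant probability after each display.

**Proposition 4.** *Under Assumption 1 alone, let $\bar V_k=\frac1k\sum_{j<k}V_j$, let $\bar S_k$ be its sum along prefixes, and put*

$$\varepsilon_k=\frac{3+\ln(k/\nu)}{\beta^2k}.$$

*For all $k\ge1$, we have $\bar S_k\ge R^*-\varepsilon_k$ on every history, and*

$$\mathbb E|\bar S_k-R^*|\le2\varepsilon_k,\qquad\mathbb E\sum_{g\preccurlyeq H}|\bar V_k(g)-V^*(g)|\le\frac{4\varepsilon_k}{\beta}.$$

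## 5. Conclusion

FiPLA reaches accuracy $\varepsilon$ on all histories in order $\varepsilon^{-1}\ln(1/\varepsilon)$ iterations, whatever the size of the feature space, and four histories already force this order. Like the theorem it strengthens, our result assumes an exact prediction step. The constant in Proposition 2 is not explicit, and the one produced by our proof grows very quickly with $L$. We leave open whether the last iterate has the same rate without Assumption 2.

## Appendix A: Proofs

### A.1. Proof of Proposition 1

The right side of (4) is a contraction of ratio $1-\beta$ in the supremum norm. Its iterates from zero are nonincreasing and 1-Lipschitz in $t$, and are at least $-t$. The solution inherits these properties. By (4), $\psi_h$ is then strictly decreasing and

$$p(h)R(h)-t\le\psi_h(t)\le p(h)(R(h)-t).$$

It therefore has a unique zero $\tau(h)\in[\beta R(h),R(h)]$. In particular, $\rho^*\le1/\beta$.

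On $\{R^*>0\}$, define $\phi(g)=\psi_g(R^*(g))/R^*(g)\in[-1,0]$. Let $t=R^*(g)$ and let $c$ be a child of $g$. If $\tau(c)\ge t$, then $\phi(c)=0\le\psi_c(t)$. Otherwise, $R^*(c)=t$ and $\phi(c)=\psi_c(t)/t<0$. In both cases $\phi(c)=\min\{\psi_c(t),0\}/t$, so (4) reads

$$\phi=p(\rho^*-1)+\mathsf N\phi.$$

By (1), the bounded function $m^*-1$ solves the same equation. Hence $m^*-1=\phi\le0$ on $\{R^*>0\}$. If $V^*(g)>0$, then $R^*(g)=\tau(g)$, which proves item 2.

Where $R=0$, and in particular where $R^*=0$, we have $m^*=\mathsf Nm^*\le(1-\beta)\sup m^*$. It follows that $\sup m^*\le1$. With item 2, this proves items 1 and 3.

Finally, let $R$ be nondecreasing and $t=R(h)$. On the histories $f\succcurlyeq h$, the nonnegative function $p(f)(R(f)-t)$ solves (4). By uniqueness $\psi_h(t)=0$, so $\tau=R=R^*$. ∎

### A.2. Proof of Proposition 2

From now on, $C$ denotes a constant that depends only on $(L,\beta,r,\nu)$ and may change from line to line. Put

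$$e_j=S_j-R^*,\qquad Z_t=\sum_{j<t}e_j,\qquad\lambda=1-m^*,\qquad\kappa_j=d(R^*,S_j),$$

where

$$d(x,y)=x\ln(x/y)-x+y=\sup_{q>0}\{x\ln q-y(q-1)\}.$$

The function $d$ is subadditive and, for $x\ne y$, satisfies

$$\frac{(x-y)^2}{2\max(x,y)}\le d(x,y)\le\frac{(x-y)^2}{2\min(x,y)},\qquad d(x,y)\le|x-y|\max\{1,\ln(x/y)\}.\tag{5}$$

By Proposition 1, $\lambda\ge0$ and $\lambda V^*=0$. Also, $R^*(h)>0$ exactly when a prefix of $h$ has a positive reward, and then $S_j(h)>0$. Under Assumption 2, we have $S_j\le L$, $R^*\in\{0\}\cup[\beta r,1]$, and $\rho^*\ge r$ wherever $R>0$.

We first deduce the proposition from Lemmas 3, 4 and 6 below. Lemma 4 gives a slow uniform rate. Lemma 6 shows that a small uniform error $B$ is halved in $O(B^{-1}\ln(1/B))$ steps.

**Valuations and labels.** Let $A$ be the constant of Lemma 6. Choose $n_0\le C$ such that $2^{n_0}\ge A$ and Lemma 4(b) applies from $k_{n_0}=2^{5n_0}$ on. Define $k_{n+1}=k_n+\lceil An2^n\rceil$ for $n\ge n_0$, so that $k_n\le2^{5n}$. By induction, Lemma 6 with $B=2^{-n}$ gives $\|V_k-V^*\|_\infty\le2^{-n}$ for all $k\ge k_n$. Since $2^{n-1}\le k_n\le Cn2^n$, we obtain $\|V_k-V^*\|_\infty\le C\ln k/k$.

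For $k\ge C$, we then have $S_k\ge\beta r/2$ wherever $R>0$. Hence $\|\rho_k-\rho^*\|_\infty\le C\ln k/k$, which bounds the error on the labels. Smaller $k$ are covered by enlarging $C$, because labels lie in $[0,1]$.

**Criterion.** By (2) and $\lambda V^*=0$,

$$\mathcal L(V^*)-\mathcal L(V_k)=\mathbb E[\rho^*\kappa_k+(1-\rho^*)e_k]=\mathbb E[\rho^*\kappa_k]+\mathsf T[\lambda V_k]\ge0.\tag{6}$$

This is at most $C$ by Lemma 3(c), so we may take $k\ge C$. The first term is at most $C(\ln k/k)^2$ by (5). Where $\lambda>0$, we have $V^*=0$ and $V_k\le C\ln k/k$. We also have

$$V_k\le\prod_{k/2\le j<k}m_j\le\exp(-\lambda\lfloor k/2\rfloor+C\ln k).$$

Use the first bound if $\lambda\le C'\ln k/k$ and the second otherwise, for a large enough constant $C'$. This gives $\lambda V_k\le C(\ln k/k)^2$ everywhere. ∎

#### A.2.1. Cumulated errors

Lemmas 1 and 2 use only Assumption 1. Fix an integer $K\ge1$ and let $\Lambda=2+\ln K$. On $\{R^*>0\}$, define $\ell_j=m^*\ln(m_j/m^*)$, with $\ell_j=0$ if $m^*=0$. Apply the log-sum inequality to the decompositions (1) of $m^*$ and $m_j$. Since $R^*\ln(R^*/S_j)\ge-e_j$, we get

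$$-R^*(g)\ell_j(g)\le p(g)\rho^*(g)e_j(g)-R^*(g)\,\mathsf N\ell_j(g).\tag{7}$$

The first lemma says that a display with $m^*=1$ can lose much of its value only if the preceding history has been overvalued.

**Lemma 1.** *Let $R^*(g)>0$, $0\le s\le t\le K$ and $W\ge0$. If $Z_t(g^-)-Z_u(g^-)\le W$ for all $u\in[s,t]$, then*

$$-R^*(g)\sum_{j=s}^{t-1}\ell_j(g)\le m^*(g)W+\Lambda/\beta.$$

*Proof.* Let $\gamma\ge0$ be the smallest number that can replace $\Lambda/\beta$ for all admissible $(g,s,t,W)$. We first check that it is finite. The log-sum inequality gives $-\ell_j(g)\le\mathbb E_g[\rho^*e_j/R^*]$. For $H\succcurlyeq g$, we have $R^*(H)\ge R^*(g)$ and

$$Z_t(H)-Z_s(H)\le W+K(|H|-|g|+1).$$

Since $\mathbb E_g[|H|-|g|+1]\le1/\beta$, we get $\gamma\le K/\beta^2$.

Let $t_0$ be the last time in $[s,t]$ with $V_{t_0}(g)>1/K$, or $t_0=s$ if there is none. As $\ell_j\ge m^*\ln m_j$ and $V_s\le1$, Equation (3) gives

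$$-\sum_{j=s}^{t_0-1}\ell_j(g)\le\ln K.$$

Next, $e_j(g)\le e_j(g^-)+V_j(g)$ implies that $Z_t(g)-Z_u(g)\le W+2$ for all $u\in[t_0,t]$. So $(c,t_0,t,W+2)$ is admissible for every child $c$ of $g$. Because $R^*(g)\le R^*(c)$,

$$-R^*(g)\sum_{j=t_0}^{t-1}\ell_j(c)\le m^*(c)(W+2)+\gamma.$$

Sum (7) over $[t_0,t)$ and use $p\rho^*+\mathsf Nm^*=m^*$. This yields

$$-R^*(g)\sum_{j=s}^{t-1}\ell_j(g)\le\ln K+m^*(g)(W+2)+(1-\beta)\gamma.$$

Thus $\gamma\le\Lambda+(1-\beta)\gamma$. ∎

**Lemma 2.** *For all $h$ and all $t\le K$, $Z_t(h)\ge-(3+\ln(K/\nu))/\beta^2$.*

*Proof.* Suppose first that $V^*(h)>0$, so that $\ell_j(h)=\ln m_j(h)$ and $p(h)\rho^*(h)\ge\beta$. Let $t\le K$ minimize $Z_t(h)$. Then $Z_t(h)\le0$, and Lemma 1 applies to the children of $h$ with $s=W=0$. Summing (7) gives

$$-R^*(h)\ln\frac{V_t(h)}{V_0(h)}\le\beta Z_t(h)+\frac\Lambda\beta.$$

The left side is at least $R^*(h)\ln(\nu R^*(h))\ge\ln\nu-1$, which proves the claim in this case.

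If $R^*(h)=0$, then $e_j(h)\ge0$. In the remaining case, let $g$ be the longest prefix of $h$ with $V^*(g)>0$. Then $R^*(h)=R^*(g)$, so $e_j(h)\ge e_j(g)$. ∎

#### A.2.2. A slow uniform rate

Both assumptions are now in force. Define

$$D_j(g)=\mathsf T_g[d(V^*,V_j)],\qquad G_j(g)=\mathbb E_g[\rho^*\kappa_j]+\mathsf T_g[\lambda V_j].$$

These are finite, because each $V_j$ is bounded away from zero on $\{R>0\}$. Since $V_0\ge\nu V^*$, we have $D_0\le C$.

**Lemma 3.** *For every $g$:*

*(a) $G_j(g)\le D_j(g)-D_{j+1}(g)+\kappa_j(g^-)$.*

*(b) $\kappa_j(g)\le\kappa_j(g^-)+CG_j(g)$.*

*(c) For $u\le k$, $\;D_k(g)+\sum_{j\ge u}(G_j(g)+\kappa_j(g))\le C\sum_{f\preccurlyeq g}D_u(f)$.*

*Proof.* Put $a=R^*(g^-)$, $b=S_j(g^-)$ and $q=R^*/S_j$, so that $\rho_j=\rho^*q$. If $V^*(f)>0$, then $\mathbb E_f\rho^*=1$, and Jensen's inequality gives $\ln m_j(f)\ge\mathbb E_f[\rho^*\ln q]$. By (2),

$$\begin{aligned}
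D_j(g)-D_{j+1}(g)&=\mathsf T_g[V^*\ln m_j-V_j(m_j-m^*)+\lambda V_j]\\
&\ge\mathbb E_g\big[\rho^*\{(R^*-a)\ln q-(S_j-b)(q-1)\}\big]+\mathsf T_g[\lambda V_j]\\
&=G_j(g)-\mathbb E_g\big[\rho^*\{a\ln q-b(q-1)\}\big]\\
&\ge G_j(g)-d(a,b).
\end{aligned}$$

This is (a). If $R(g)>0$, then $G_j(g)\ge\beta r\,\kappa_j(g)$. If $R(g)=0$, then $V^*(g)=0$ and $\lambda(g)\ge\beta$, so subadditivity gives

$$\kappa_j(g)\le\kappa_j(g^-)+V_j(g)\le\kappa_j(g^-)+G_j(g)/\beta.$$

This proves (b). Part (c) follows by summing (a) and (b) over $j$ and inducting on $|g|$. ∎

**Lemma 4.** *(a) If $V^*(g)>0$, $k\ge2$ and $t\le k$, then $V_t(g)\ge k^{-C}$.*

*(b) For $k\ge C$, $\|V_k-V^*\|_\infty\le k^{-1/5}$.*

*Proof.* (a) Take $K=k$. We show by induction on $|g|$ that $|Z_t(g)|\le C\Lambda$ for all $g$ and $t\le K$. Put $a=R^*(g^-)$ and $b_j=S_j(g^-)$. By (2), (3) and $V^*=V^*m^*$,

$$\mathbb E_gS_{j+1}-b_{j+1}=\mathbb E_gR-b_jm_j(g),\qquad\mathbb E_gR^*-a=\mathbb E_gR-am^*(g).$$

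Subtracting, we get

$$\mathbb E_ge_{j+1}=e_{j+1}(g^-)+\{am^*(g)-b_jm_j(g)\}.$$

The term in braces is nonpositive if $am^*(g)=0$. Otherwise, $x-y\le x\ln(x/y)$ bounds it by

$$-a\ell_j(g)+m^*(g)\big(\kappa_j(g^-)-e_j(g^-)\big).$$

Sum over $j\le t-2$. The terms in $e(g^-)$ are controlled by the induction hypothesis, and those in $\kappa(g^-)$ by Lemma 3(c). For those in $\ell(g)$, use $a\le R^*(g)$ and Lemma 1 with $W=2\max_{u\le K}|Z_u(g^-)|$. Since $|e_0|\le L$, we obtain $\mathbb E_gZ_t\le C\Lambda$.

Now $Z_t\ge-C\Lambda$ everywhere by Lemma 2, and $H=g$ with conditional probability at least $\beta$. Hence $|Z_t(g)|\le C\Lambda$, which completes the induction.

If $V^*(g)>0$, Lemma 1 now gives $\beta r\ln(V_0(g)/V_t(g))\le C\Lambda$. As $V_0(g)\ge\nu r$, part (a) follows.

(b) Fix $g$. By Lemma 3(c), there is $u<k$ with $\sum_{f\preccurlyeq g}(G_u(f)+\kappa_u(f))\le C/k$. Let $f\preccurlyeq g$. The Markov property gives $\mathsf T_fG_u\le LG_u(f)$. Iterating Lemma 3(b) along the timeline therefore yields

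$$\mathsf T_f\kappa_u\le C(\kappa_u(f^-)+G_u(f))\le C/k.$$

By (5), $e_u^2\le2L\kappa_u$. The Cauchy–Schwarz inequality then gives

$$\mathsf T_f|V_u-V^*|\le|e_u(f^-)|+2\,\mathsf T_f|e_u|\le C/\sqrt k.$$

By part (a) and (5), $D_u(f)\le C\ln k/\sqrt k$. Finally, (5) and Lemma 3(c) give

$$(V_k(g)-V^*(g))^2\le2D_k(g)\le C\ln k/\sqrt k.\qquad∎$$

#### A.2.3. Recovery from undershoots

Until the end of Section A.2.4, we assume that $0<B\le1/C$ for a large enough $C$, and that

$$k_0\le B^{-5},\qquad\|V_j-V^*\|_\infty\le B\quad\text{for all }j\ge k_0.\tag{8}$$

We only consider times $j\ge k_0$. Then $|e_j|\le LB\le1$, and $S_j\ge\beta r/2$ wherever $R^*>0$. Put

$$\omega=\rho^*/R^*,\qquad\bar\omega=1/(\beta^2r),\qquad w_j(g)=\mathbb E_g[\omega e_j].$$

On $\{R>0\}$ we have $r\le\omega\le\bar\omega$, and elsewhere $\omega=0$. By (1), $w_j=p\omega e_j+\mathsf Nw_j$. Expanding $R/S_j$ gives $|m_j-m^*+w_j|\le CB^2$, and in particular $|m_j-m^*|\le CB$. Therefore

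$$w_j\le-\ln m_j+CB^2\ \text{ on }\{R>0\},\qquad|w_j+\ln m_j|\le CB^2\ \text{ on }\{V^*>0\}.\tag{9}$$

If $R(g)=0$, then $m_j(g)\le1-\beta/2$, so

$$V_j(g)\le B^3\quad\text{for }j\ge k_0+1/B.\tag{10}$$

Call a time $j$ *$A$-late* if $j\ge k_0+A\ln(1/B)/B$. We always take $A\ge3$, and statements about $A$-late times are claimed only when $B\le1/A$. The first $A$-late time is then at most $B^{-6}$.

For two sequences, write $x\lesssim y$ if, for every precision $\eta\in(0,1)$, there is $A(\eta)$ such that

$$\sum_{j\in I}(x_j-y_j)\le A(\eta)+\eta B|I|\quad\text{for every finite interval $I$ of $A(\eta)$-late times.}$$

We call $A(\cdot)$ the modulus. **Every modulus below is determined by $(L,\beta,r,\nu)$ and the moduli in the hypotheses.** It does not otherwise depend on the instance, on $B$ or $k_0$, on the history, or on the level $U$ in Lemma 5.

Such relations can be chained, added, multiplied by numbers in $[0,C]$, and averaged over a family with a common modulus. Also, $x\le y+CB^2$ implies $x\lesssim y$. We drop the time index when we mean the whole sequence.

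**Lemma 5.** *Let $U\ge0$ be a number with $e(g^-)\lesssim U$, and put $U'=(U-V^*(g))^+$.*

*(a) $e(g)\lesssim U'$.*

*(b) For every $\eta\in(0,1)$ there is $A$, with the same uniformity, such that $V^*(g)\ge U+\eta B$ implies $V_j(g)\ge B/A$ at all $A$-late times.*

*(c) $-w(g)\lesssim\bar\omega\,(U-e(g^-))$.*

*Proof.* We use backward induction on $|g|$. At length $L$ the terms involving children vanish, so the argument also covers the base case. Write $p=p(g)$ and $\sigma=p\omega(g)+(1-p)\bar\omega\le\bar\omega$. For any number $U_1\ge0$, part (c) for the children of $g$ shows that

$$e(g)\lesssim U_1\quad\Longrightarrow\quad-w(g)\lesssim(1-p)\bar\omega U_1-\sigma e(g).\tag{11}$$

(a) If $R(g)=0$, the claim follows from (10). Suppose $R(g)>0$. Then $\sigma\ge r$ and $(1-p)\bar\omega/\sigma\le\chi$, where $\chi=1-\beta r/\bar\omega<1$. Assume that $e(g)\lesssim U_1$. By (11) and (9),

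$$e(g)\lesssim\chi U_1-\sigma^{-1}\ln m(g).\tag{12}$$

Fix $\eta$. Let $A$ be large enough for both (12) and $e(g^-)\lesssim U$ at this precision, and let $[u,t)$ be a nonempty $A$-late interval. Let $t_0$ be its last time with $V_{t_0}(g)>\eta B$, or $t_0=u$ if there is none. We split the interval into three parts.

- By (8), $V_u(g)/V_{t_0}(g)\le1+2/\eta$. So (12) bounds the sum of $e_j(g)$ over $[u,t_0)$ by $A+r^{-1}\ln(1+2/\eta)+(\chi U_1+\eta B)(t_0-u)$.
- The term $e_{t_0}(g)$ is at most $1$.
- For $t_0<j<t$, we have $e_j(g)\le e_j(g^-)-V^*(g)+\eta B$. These terms sum to at most $A+(U'+2\eta B)(t-t_0)$.

Thus $e(g)\lesssim U_1$ implies $e(g)\lesssim\max\{\chi U_1,U'\}$. Starting from $U_1=LB$ and repeating $n$ times gives $e(g)\lesssim U'+\chi^nLB$, with some modulus $A_n$. Given $\eta$, choose $n$ with $\chi^nL\le\eta/2$ and take $A(\eta)=A_n(\eta/2)$. This proves (a).

(b) Here $V^*(g)>0$ and $U'=0$. Applying (a) to $g$ and then to its descendants gives $e(f)\lesssim0$ for all $f\succcurlyeq g$. Hence $\mathsf Nw(g)\lesssim0$, and by (9),

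$$-\ln m(g)\lesssim p\omega(g)e(g)\lesssim p\omega(g)\big(U+V(g)-V^*(g)\big).$$

Use this relation at precision $\eta'=\beta r\eta/4$, with constant $A'$. On every $A'$-late interval $[u,t)$ throughout which $V_j(g)\le\eta B/2$, we get

$$\ln\frac{V_t(g)}{V_u(g)}\ge\eta'B(t-u)-A'.\tag{13}$$

At the first $A'$-late time, $V(g)\ge B^C$ by Lemma 4(a). Since $V\le1$, (13) forces $V(g)$ above $\eta B/2$ within $1+(A'+C\ln(1/B))/(\eta'B)$ further steps.

Any later run of values at most $\eta B/2$ starts above $\eta B/4$, because $m_j(g)\ge1/2$. By (13), it stays above $e^{-A'}\eta B/4$. This proves (b).

(c) By (a), we may use (11) with $U_1=U'$, and $0\lesssim U'-e(g)$. Also $e(g)\ge e(g^-)-V^*(g)$. Hence

$$-w(g)\lesssim\sigma(U'-e(g))\lesssim\bar\omega(U'-e(g))\le\bar\omega(U-e(g^-))+\bar\omega(V^*(g)-U)^+.$$

Fix $\eta$. If $V^*(g)<U+\eta B$, this gives the required inequality at precision $(1+\bar\omega)\eta$. Otherwise, (b), (8) and (9) show that on every $A$-late interval $[u,t)$,

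$$-\sum_{j=u}^{t-1}w_j(g)\le\ln\frac{V_t(g)}{V_u(g)}+CB^2(t-u)\le\ln(1+2A)+CB^2(t-u).$$

Together with $0\lesssim U-e(g^-)$, this gives the same inequality after enlarging $A$. As $\eta$ is arbitrary, (c) follows. ∎

Since $e$ vanishes on the empty history, part (a) gives $e(h)\lesssim0$ for all $h$. Part (b) therefore holds for every history with $U=0$.

#### A.2.4. Halving the error

**Lemma 6.** *There is $A$, depending only on $(L,\beta,r,\nu)$, such that (8) and $B\le1/A$ imply $\|V_j-V^*\|_\infty\le B/2$ at all $A$-late times.*

*Proof.* We say that a quantity indexed by $j$ is $o(B^a)$ if, for every $\eta>0$, its absolute value is at most $\eta B^a$ at all $A$-late times, for some $A$ depending only on $(\eta,L,\beta,r,\nu)$. Let $n=\lceil1/B\rceil$. We prove by induction on $|g|$ that

$$e_j(g)=o(B),\qquad\sum_{i=j}^{j+n-1}\big(S_{i+1}(g)-S_i(g)\big)^2=o(B^3).\tag{14}$$

This suffices, because $V_j(g)-V^*(g)=e_j(g)-e_j(g^-)$. The claim is trivial for the empty history. Assume it for $g^-$, abbreviate $G_j=G_j(g)$, and define

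$$\delta_j=S_{j+1}(g^-)-S_j(g^-),\qquad Y_j(h)=\sum_{g\preccurlyeq f\preccurlyeq h}V_j(f)(m_j(f)-1),\qquad\alpha_j=\frac{R}{S_jS_{j+1}},$$

$$X_j=\mathbb E_g[\alpha_jY_j^2],\qquad J_j=\mathsf T_g[V_j(m_j-1)^2].$$

On histories extending $g$, we have $S_{j+1}-S_j=Y_j+\delta_j$. Moreover, $\alpha_j\le C$ and $|Y_j|,|\delta_j|\le2LB$.

*Step 1: two one-step inequalities.* We claim that

$$G_{j+1}\le G_j-J_j/5+CB|\delta_j|,\tag{15}$$

$$J_{j+1}\le(1+CB)J_j-X_j+C\delta_j^2.\tag{16}$$

By (2), $\mathbb E_g[(\rho_j-1)Y_j]=J_j$ and

$$G_{j+1}-G_j=\mathbb E_g[Y_j-R\ln(S_{j+1}/S_j)]+m^*(g)\delta_j.$$

For $|x|\le1/2$, we have $-\ln(1+x)\le-x+\frac34x^2/(1+x)$. Taking $x=(Y_j+\delta_j)/S_j$ on $\{R>0\}$ gives

$$G_{j+1}-G_j\le-J_j+(m^*(g)-m_j(g))\delta_j+\tfrac34\mathbb E_g[\alpha_j(Y_j+\delta_j)^2]\le-J_j+\tfrac34X_j+CB|\delta_j|.$$

By Cauchy–Schwarz, $Y_j(h)^2\le S_j(h)\sum_{g\preccurlyeq f\preccurlyeq h}V_j(f)(m_j(f)-1)^2$. Since $\alpha_jS_j=\rho_{j+1}$, Equation (2) yields

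$$X_j\le\mathsf T_g[V_j(m_j-1)^2m_{j+1}]\le(1+CB)J_j.$$

This proves (15).

Next, $m_{j+1}(f)-m_j(f)=-\mathbb E_f[\alpha_j(Y_j+\delta_j)]$ for $f\succcurlyeq g$. Since $\alpha_j=\rho_j/S_{j+1}$, Cauchy–Schwarz gives

$$(m_{j+1}(f)-m_j(f))^2\le m_j(f)\,\mathbb E_f[\alpha_j(Y_j+\delta_j)^2/S_{j+1}].$$

By (2) and (3), it follows that $\mathsf T_g[V_j(m_{j+1}-m_j)^2]\le\mathbb E_g[\alpha_j(Y_j+\delta_j)^2]$. Expanding the square, we obtain

$$\begin{aligned}
\mathsf T_g[V_j(m_{j+1}-1)^2]&\le J_j-2\mathbb E_g[\alpha_jY_j(Y_j+\delta_j)]+\mathbb E_g[\alpha_j(Y_j+\delta_j)^2]\\
&=J_j-X_j+\delta_j^2\,\mathbb E_g\alpha_j.
\end{aligned}$$

As $V_{j+1}\le(1+CB)V_j$, this proves (16).

*Step 2: $G_j=o(B^2)$.* The induction hypothesis and Cauchy–Schwarz give $\sum_{i=j}^{j+n-1}|\delta_i|=o(B)$. We also have $\kappa_j(g^-)=o(B^2)$. This follows from (5) and the induction hypothesis if $R^*(g^-)>0$, and from (10) otherwise.

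Fix $\eta$, take $A$ from Lemma 5(b) with $U=0$, and let $u<t$ be $A$-late. Where $V^*\ge\eta B$, we have $V^*/V_u\le1+A$, so $d(V^*,V_u)\le AB$ by (5). Everywhere else,

$$d(V^*,V_u)-d(V^*,V_t)=V^*\sum_{j=u}^{t-1}\ln m_j+V_u-V_t\le C\eta B^2(t-u)+2B,$$

where the first term is zero if $V^*=0$. Lemma 3(a) now gives

$$\sum_{j=u}^{t-1}G_j\le CAB+C\eta B^2(t-u)+\sum_{j=u}^{t-1}\kappa_j(g^-).$$

Take $t-u=Nn$ with $N=\lceil A/\eta\rceil$. Since $N$ does not depend on $B$, there is $A'\ge A$ such that, when $u$ is $A'$-late, we have $\kappa_j(g^-)\le\eta B^2$ on $[u,t)$ and $\sum_{j=u}^{t-1}|\delta_j|\le\eta B$. Some $j\in[u,t)$ then has $G_j\le C\eta B^2$, and (15) gives $G_t\le C\eta B^2$. This covers every $(A'+2N)$-late time $t$.

*Step 3: closing the induction.* Summing (15) over $[j-n,j+n)$ gives $\sum_{i=j-n}^{j+n-1}J_i=o(B^2)$. Hence some $u\in[j-n,j)$ has $J_u=o(B^3)$. Summing (16) over $[u,j+n)$, we get

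$$\sum_{i=j}^{j+n-1}X_i\le J_u+\sum_{i=u}^{j+n-1}(CBJ_i+C\delta_i^2)=o(B^3).$$

If $R(g)>0$, restricting the expectations to the event $H=g$ shows that $e_j(g)^2\le CG_j$ and $(V_{i+1}(g)-V_i(g))^2\le CX_i$. If $R(g)=0$, then $V_j(g)\le B^3$ at late times by (10). In both cases, these bounds and (14) for $g^-$ give (14) for $g$. ∎

### A.3. Proof of Proposition 3

The rewards are nondecreasing, so $V^*$ is the last column of Table 1. We have $m_k(h_3)=\rho_k(h_3)$ and $m_k(h_4)=\rho_k(h_4)$, while $m_k(h_2)$ is the arithmetic mean of $\rho_k(h_2)$, $\rho_k(h_3)$ and $\rho_k(h_4)$. Let

$$Q_k=\frac{V_k(h_2)^3}{V_k(h_3)^2\,V_k(h_4)}.$$

The inequality of arithmetic and geometric means and $S_k(h_3)\ge S_k(h_2)$ give

$$\frac{Q_{k+1}}{Q_k}\ge\frac{\rho_k(h_2)}{\rho_k(h_3)}\ge\frac{R(h_2)}{R(h_3)}=\frac1{1+4\varepsilon}.$$

Since $Q_0\ge\nu^3/8$, we get $Q_k\ge\nu^3e^{-4\varepsilon k}/8$. If $\|V_k-V^*\|_\infty\le\varepsilon$, then $V_k(h_2)\le\varepsilon\le V_k(h_3)$ and $V_k(h_4)\ge1/4$, so $Q_k\le4\varepsilon$. Comparing the two bounds proves the implication.

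For $\varepsilon=\ln k/(8k)$, the lower bound on the number of iterations is $(2-o(1))k$ as $k\to\infty$. For large $k$, the error therefore exceeds $\varepsilon$, and some history has $|e_k|>\varepsilon/2$. That history has probability $1/4$, and $S_k\le3$. By (5) and (6), the gap in the criterion is at least $\varepsilon^2/96$. ∎

### A.4. Proof of Proposition 4

Let $\bar e=\bar S_k-R^*=Z_k/k$. Lemma 2 with $K=k$ gives $\bar e\ge-\varepsilon_k$. By (2) and Proposition 1,

$$\mathbb ER=\mathbb E[\rho^*R^*]=\mathsf T[V^*m^*]=\mathsf TV^*=\mathbb ER^*.$$

Since $\mathbb ES_j=\mathbb ER$ for all $j$, we have $\mathbb E\bar e=0$. Hence $\mathbb E|\bar e|=2\,\mathbb E\max\{-\bar e,0\}\le2\varepsilon_k$.

Finally, $\bar V_k(g)-V^*(g)=\bar e(g)-\bar e(g^-)$, and $\mathbb EF=\mathsf T[pF]\ge\beta\,\mathsf TF$ for every $F\ge0$. Therefore

$$\mathsf T|\bar V_k-V^*|\le2\,\mathsf T|\bar e|\le\frac{4\varepsilon_k}{\beta}.\qquad∎$$
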